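# Doubly Exponential Accuracy and Almost Sure Premature Convergence of Particle Swarms with Small Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Yin wrote particle swarm optimization (PSO) as a stochastic approximation algorithm with stepsize $\varepsilon$. Modeling the personal and global bests as functions of the current state and a noise, they obtained errors of order $\sqrt\varepsilon$ around an equilibrium. We ask how accurate their algorithm is when these two points are the best positions actually visited. We answer this question for $r$ scalar particles, unimodal costs, and an oscillatory range of coefficients that includes those of their simulations. For every small $\varepsilon$, the swarm collapses geometrically to a point that is almost surely not the minimizer. If the swarm starts on both sides of the minimizer, however, the final error is $\exp(-\varepsilon^{-(rC+o(1))/\varepsilon})$ in probability. The constant $C$ is explicit and does not depend on the cost function.

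## I. Introduction

In the PSO algorithm of Kennedy and Eberhart [1], each particle is pulled with random strengths toward two points. One is the best position it has visited, and the other is the best position visited by the swarm. Both depend discontinuously on the entire past, and most analyses simplify them. They are held fixed in [2], [3], assumed to converge in [4], and replaced by regularized quantities in the mean-field theory [5], [6].

Yuan and Yin [7] embedded PSO in a family of recursions with stepsize $\varepsilon$. Treating the two points as continuous functions of the state and a noise, they derived a limit differential equation and Gaussian fluctuations of order $\sqrt\varepsilon$. They left open when the equilibrium is the optimum. Bianchi, Dragomir, and Yesbay [8] recently obtained small-step limits with exact records for a momentum-free model with additive noise. Such limits describe $O(1/\varepsilon)$ iterations and do not determine the final error.

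The closest work on the final error concerns the classical algorithm. Lehre and Witt [9] proved that one or two particles can stop short of the minimizer of $x^2$ with positive probability, for certain parameters and starting states on one side of the minimizer. Schmitt and Wanka [10] obtained convergence to a local optimum in one dimension, and Schmitt [11] a linear rate on unimodal costs. Their setting is that of swarms that gain speed on a slope; see the experiments in [12]. Raß, Schmitt, and Wanka [13] derived almost sure stagnation in several dimensions from modeling assumptions supported by experiments.

This paper studies the recursion of [7] with exact records and any fixed number $r$ of particles. Let $g_\infty$ be the limit of the swarm and $x^*$ the minimizer. We prove that $g_\infty\ne x^*$ almost surely (Theorem 2). If the initial swarm lies on both sides of $x^*$, we prove (Theorem 11) that
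$$
\frac{\varepsilon}{\log(1/\varepsilon)}\,\log\log\frac1{|g_\infty-x^*|}\longrightarrow rC\qquad\text{in probability.}
$$
We know of no earlier sharp asymptotics for the final error of a swarm with exact memory.

The mechanism is as follows. A particle that passes $x^*$ with amplitude $A$ records a point within $O(\varepsilon A)$ of it. Thus the records stay well ahead of the oscillation. To stop oscillating, a particle must shrink its amplitude by a factor of about $\varepsilon$ without passing $x^*$ again. This has probability about $\varepsilon^{C/\varepsilon}$. Any particle that still oscillates will restart the others, so all $r$ particles must fail at nearly the same scale.

We borrow three tools. Our measure of spread is a variant of the potential in [10], [12]. Summing the spread to bound the distance traveled is an idea of [9]. The exponential changes of measure are those of Cramér's theorem [14].

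Section II gives the setting. Section III proves collapse at a nonoptimal point, and Section IV determines the error. Section V evaluates $C$ in two examples, and Section VI lists the limits of the results.

## II. Formulation

We put the minimizer at $0$. In terms of the coefficients of [7], set $\gamma=-\kappa_1$, $\kappa=\kappa_2$, $a=\chi c_1/2$, $b=\chi c_2/2$, and $\mu=\gamma+\kappa$. For $i=1,\dots,r$, the algorithm is
$$
\begin{aligned}
u^i_n&=\alpha^i_n(p^i_n-X^i_n)+\beta^i_n(g_n-X^i_n),\\
v^i_{n+1}&=v^i_n+\varepsilon(-\gamma v^i_n+u^i_n),\\
X^i_{n+1}&=X^i_n+\varepsilon(\kappa v^i_n+u^i_n).
\end{aligned}\tag{1}
$$
The variables $\alpha^i_n\sim U(0,2a)$ and $\beta^i_n\sim U(0,2b)$ are all independent. The record $p^i_n$ minimizes the cost $F$ over $X^i_0,\dots,X^i_n$, and $g_n$ minimizes $F$ over $p^1_n,\dots,p^r_n$. Ties go to the older point, and then to the smaller index. We omit $i$ when discussing one particle. We make the following assumptions.

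- **(A1)** $F:\mathbb R\to\mathbb R$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. For some $L\ge1$, $F(x)\le F(y)$ implies $|x|\le L|y|$.
- **(A2)** $\gamma,\kappa,a,b>0$, and with $s_\pm=(\sqrt\mu\pm\sqrt\kappa)^2$ we have $s_-<b$ and $2(a+b)<s_+$.
- **(A3)** The initial data are nonrandom, do not depend on $\varepsilon$, and satisfy $X_0^i(X_0^i+\kappa v_0^i/\gamma)>0$.

**Remark 1.** Condition (A1) holds for $|x|^q$ with $q>0$, for strongly convex costs with Lipschitz derivative, and for their strictly increasing transforms. Condition (A3) holds if the particles start at rest away from $0$. The matrix
$$A_s=\begin{pmatrix}-s&\kappa\\-s&-\gamma\end{pmatrix}$$
is stable for every $s>0$, and has nonreal eigenvalues exactly when $s_-<s<s_+$. Thus (A2) makes the mean motion oscillatory.

We write $K$ and $c$ for positive constants that may change from line to line. They depend on $\gamma,\kappa,a,b,r,L$ and on auxiliary fixed parameters, but not on $\varepsilon$ or the state. The relation $\asymp$ means equality up to such constants. The stepsize is always sufficiently small, and "time $T$" as a duration means $T/\varepsilon$ steps, rounded. Conditional expectation given the past at step $n$ is $\mathsf E_n$. Put
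$$
\ell_\varepsilon=\varepsilon^{-1}\log(1/\varepsilon),\quad S=\alpha+\beta,\quad z=(X,v)',\quad Y=X+\kappa v/\gamma,\quad W=X-v .
$$
We call $|z|$ the *amplitude*. By (1),
$$
Y_{n+1}=Y_n+\varepsilon(\mu/\gamma)u_n,\qquad W_{n+1}=W_n+\varepsilon\mu(X_n-W_n).\tag{2}
$$

We use five elementary facts. Statements for $X>0$ have mirror images for $X<0$.

**(F1)** For $k\ge n$, we have $|p_k|\le L\min(|X_n|,|p_n|)$ and $|g_k|\le L\min(|X_n|,|p_n|,|g_n|)$. If $X_n>0$, then $p_n,g_n\le X_n$. Hence $u_n=-s_nX_n$ with $0\le s_n\le K$, and $z_{n+1}=(I+\varepsilon A_{s_n})z_n$. In time $T$ the amplitude changes by a factor of at most $e^{KT}$.

**(F2)** A particle *crosses* at step $n$ if $X_{n-1}X_n\le0$. Then $|X_n|\le K\varepsilon|z_n|$, so $|p_k|+|g_k|\le K\varepsilon|z_n|$ for all $k\ge n$.

**(F3)** The clockwise polar angle of $z_n$ has increment $\varepsilon\omega_{s_n}(z_n)/|z_n|^2+O(\varepsilon^2)$, where
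$$\omega_s(z)=\kappa v^2+(\gamma-s)Xv+sX^2 .$$
This form is positive definite for $s_-<s<s_+$. For a small fixed $\delta_0$, call $\{|X|\le\delta_0|z|\}$ the *gate*. In the gate the angle increases by at least $c\varepsilon$ per step, and $X$ moves in the direction of $v$ by an amount $\asymp\varepsilon|z|$.

**(F4)** Fix $\bar s\in(2a+2b,s_+)$. Suppose that $X$ stays positive and $s_n\le\bar s$ outside the gate. Then $v<X/2$ within bounded time. Indeed, $\omega_s$ is affine in $s$, and both $\omega_0$ and $\omega_{\bar s}$ are at least $c|z|^2$ on $\{v\ge X/2>0\}$. By (1), the inequality $v<X/2$ persists while $X>0$, and it implies $W\ge c|z|$.

**(F5)** Let $y_{n+1}=y_n+\varepsilon(A_{s_n}y_n+e_n)$ with $|y_0|\le R$ and bounded $s_n$. Suppose that $|e_n|\le\delta R$ and $|\varepsilon\sum_{k<n}(s_k-s)|\le\delta$ up to time $T$. Summation by parts and Gronwall's inequality give $|y_n-e^{\varepsilon nA_s}y_0|\le K_T(\delta+\varepsilon)R$ up to time $T$.

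The constant in the main result is
$$
C=\max_{t>0}\Big\{\frac{\big(\sqrt{\kappa t}+\sqrt{\psi(t)}\big)^2}{\mu}-t\Big\},\qquad
\psi(t)=-\log\mathsf Ee^{-tS}=\log\frac{4abt^2}{(1-e^{-2at})(1-e^{-2bt})}.\tag{3}
$$
The expression in braces is positive for small $t$ because $a+b>s_-$. It tends to $0$ as $t\to0$ and to $-\infty$ as $t\to\infty$. Hence $C>0$, and the maximum is attained at some $t_*$. Put
$$s_*=\psi'(t_*),\qquad \zeta_*=\sqrt{\psi(t_*)/(\kappa t_*)},\qquad \hat s(\zeta)=\zeta(\gamma-\kappa\zeta)/(1+\zeta).$$
Let $\mathcal I$ be the Cramér function of $S$, so that $\mathcal I(\psi'(t))=\psi(t)-t\psi'(t)$. The first-order condition in (3) is $(1+\zeta_*)(\kappa+s_*/\zeta_*)=\mu$. It gives
$$
s_*=\hat s(\zeta_*),\qquad 0<\zeta_*<\gamma/\kappa,\qquad (\kappa\zeta_*+s_*)\,C=\kappa t_*\zeta_*^2-t_*s_*=\mathcal I(s_*).\tag{4}
$$

## III. Convergence

Define the *spread* by $D_n=\max_i(|v^i_n|+|X^i_n-p^i_n|+|X^i_n-g_n|)$.

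**Theorem 2.** *Assume (A1)–(A3). There is an $\varepsilon_0>0$, independent of the initial data, such that for $\varepsilon\le\varepsilon_0$ all positions and records converge almost surely to a common limit $g_\infty$. Moreover,*
$$
\mathsf E\big(D_n+|g_n-g_\infty|\big)\le Ke^{-c\varepsilon n}D_0\qquad\text{and}\qquad \mathsf P(g_\infty=0)=0 .
$$

The proof uses six lemmas. They hold from any state with $F(g)\le F(p^i)\le F(X^i)$, and we apply them at stopping times. The estimates for a single particle require only that its coefficients be independent of the past, and that $g_n$ be adapted with $F(g_n)$ nonincreasing and at most $F(p_n)$.

### A. Collapse

A *subswarm* is a subset of the particles run in isolation. Only its members update $g$, although $g_0$ may have been found by an outsider.

**Lemma 3.** *For every particle and every subswarm:*

(a) $\mathsf E|z_n|^2\le Ke^{-c\varepsilon n}|z_0|^2+Kg_0^2$;

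(b) $\mathsf ED_n^2\le Ke^{-c\varepsilon n}D_0^2$;

(c) $\mathsf E\sup_n(D_n+|g_n-g_0|)\le KD_0$.

**Proof.** Let $A$ be stable, with quadratic Lyapunov function $Q$. Suppose that $y_{n+1}=y_n+\varepsilon(Ay_n+e_n)$, where $|\mathsf E_ne_n|\le\phi_n$ and $|e_n|\le K(|y_n|+\phi_n)$ with $\phi_n$ adapted. Expanding $Q$ gives
$$
\mathsf E_nQ(y_{n+1})\le(1-c\varepsilon)Q(y_n)+K\varepsilon\phi_n^2.\tag{5}
$$

While $X$ stays positive, (F1) shows that $h=X-p\ge0$ satisfies
$$h_{n+1}\le(1-\varepsilon\alpha_n)h_n+\varepsilon\kappa v_n^+,\qquad v^+_{n+1}\le(1-\varepsilon\gamma)v_n^+.$$
Consider $h+2\kappa v^+/\gamma$. Before the particle first crosses, we obtain
$$
|X_n-p_n|\le H_n:=\big(|X_0-p_0|+2\kappa|v_0|/\gamma\big)\prod_{k<n}\big(1-\varepsilon\min(\alpha_k,\gamma/2)\big).
$$
Moreover, $\mathsf E_nH_{n+1}^2\le(1-c\varepsilon)H_n^2$.

(a) Before the first crossing $\sigma$, apply (5) to $z$ with $A=A_b$ and $\phi_n=K(H_n+|g_0|)$. For $V=Q(z)+KH^2$ with $K$ large, this gives $\mathsf E_nV_{n+1}\le(1-c\varepsilon)V_n+K\varepsilon g_0^2$. After $\sigma$, (F2) allows us to use (5) with $A=A_{a+b}$ and $\phi_n=K\varepsilon|z_\sigma|$. Together these yield
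$$\mathsf E|z_n|^2\le K(e^{-c\varepsilon n}+\varepsilon^2)|z_0|^2+K_Tg_0^2\qquad(\varepsilon n\le T),$$
with $K$ independent of $T$. Choose $T$ so that the first coefficient is below $1/2$ at time $T$, and iterate.

(b) First suppose that $g_0$ is the record of a member. Number the members from $1$, put $y=(z^i-z^1)_i$, and let $\sigma$ be the first crossing by any member. Before $\sigma$, every $|X^i-g|$ and $|u^i|$ is at most $K(|y|+\sum_jH^j)$. The point $g$ cancels from the conditional mean of $u^i-u^1$. Hence (5) applies to $y$, with diagonal blocks $A_b$ and $\phi=K\sum_jH^j$. For large $K$ and small $c'$,
$$V=Q(y)+K\sum_j(H^j)^2+c'(v^1)^2$$
satisfies $\mathsf E_nV_{n+1}\le(1-c\varepsilon)V_n$ and $D_n^2\le KV_n$ for $n<\sigma$. Also $V_0\le KD_0^2$, and $V$ changes by a factor $1+O(\varepsilon)$ per step.

At the crossing, $|g_\sigma|\le K\varepsilon\sqrt{V_\sigma}$ and all amplitudes are at most $K\sqrt{V_\sigma}$. Applying (a) at $\sigma$ gives
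$$\mathsf ED_n^2\le K(e^{-c\varepsilon n}+\varepsilon^2)D_0^2 .$$
If $g_0$ came from an outsider, use $y=(z^i-(g_0,0)')_i$ until a member crosses or improves $g$, and then continue as above. This changes only $K$. Iteration proves (b).

(c) We have $|z^i_{n+1}-z^i_n|\le K\varepsilon D_n$. By (b), the total variation of each $z^i$ has mean at most $KD_0$. Every record is an initial record or a past position, so (c) follows. $\square$

### B. Visits near the minimizer

Put
$$w=|X-p|+|X-g|,\qquad \nu=|Y|+|X-g|,\qquad \rho_n=\min_i\nu^i_n.$$
Then $\nu\le K|z|$ and $|z|\le K(\nu+|g|)$.

**Lemma 4.** *For $l<n$,*
$$
\mathsf E_l|X_n|^{-1/2}\le K^{n-l}(\varepsilon w_l)^{-1/2},\qquad \mathsf E_n\nu_{n+1}^{-1/2}\le K(\varepsilon\nu_n)^{-1/2}.
$$
*Under (A3), also $\mathsf E|X_n|^{-1/2}\le K^n\min(|X_0|,|Y_0|)^{-1/2}$.*

**Proof.** Given the past, $|u_k|\le Kw_k$, and if $w_k>0$ then $u_k$ has density at most $K/w_k$. Let $\xi$ be known at step $k$, and let $\lambda\in[1,\mu/\gamma]$. Separating the cases $|\xi|\ge K\varepsilon w_k$ and $|\xi|<K\varepsilon w_k$ gives
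$$\mathsf E_k|\xi+\varepsilon\lambda u_k|^{-1/2}\le K(|\xi|+\varepsilon w_k)^{-1/2}.$$
With (2), this proves the bound on $\nu$. For the other two bounds, apply it repeatedly to
$$\xi_k=X_k+(\kappa/\gamma)\big(1-(1-\varepsilon\gamma)^{n-k}\big)v_k .$$
The increments of $\xi_k$ have the required form, $\xi_n=X_n$, and $\xi_0$ lies between $X_0$ and $Y_0$. $\square$

Under (A3), therefore, $X_n^i$, $g_n$, and $\rho_n$ almost surely never vanish. From now on we consider only such states.

**Lemma 5.** *There are constants $K_0,K_1,T_1$ such that the following hold, with $N=\lceil T_1/\varepsilon\rceil$.*

(a) *The probability that a particle does not cross and keeps $|z_n|\ge K_1|g_n|$ for time $T$ is at most $e^{(K-cT)/\varepsilon}$. Here $K$ and $c$ do not depend on $T$.*

(b) *If $|g_0|\le h$, then $\mathsf P(\min_{1\le n\le T/\varepsilon}|X_n|\le h)\le K_T\,\varepsilon^{-3}h/|z_0|$.*

(c) *If $|z_0|\ge K_0|g_0|$ and $0<h\le|z_0|$, then $\mathsf P(|g_N|\le h)\ge e^{-K/\varepsilon}h/|z_0|$.*

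**Proof.** (a) Let $X>0$. Without a crossing there are at most two phases. In the first, $p$ is a negative constant, and in the second, $p\ge0$.

In the second phase, $\mathsf E_nu_n=-sX_n+bg_n$ with $s\in[b,a+b]$. In the first, $\mathsf E_nu_n=-(a+b)(X_n-o)+bg_n$ with $o=ap/(a+b)<0$, and we measure the angle about $(o,0)'$. By (F3), for large $K_1$, the angle in either phase has conditional mean increments at least $c\varepsilon$. Its increments are $O(\varepsilon)$, and it stays in an interval of length $\pi$. One phase occupies at least half of the time, so Azuma's inequality gives (a).

(b) We may assume that $A=|z_0|\ge\varepsilon^{-3}h$. If $|X_n|<c\varepsilon A$ with $c$ small, (F3) gives $|X_{n+1}|>h$. Otherwise $|X_n-g_n|\ge c\varepsilon A/2$, and $X_{n+1}$ has conditional density at most $K/(\varepsilon^2A)$. Sum over $n$.

(c) By (a), (F1), and (F2), for large $K_0$ the particle crosses twice within bounded time with probability at least $1/2$. Its velocity changes sign between the crossings. Restart the clock at that change. After rescaling by a factor $A'\asymp|z_0|$, and possibly reflecting, we have $z_0=(1,O(\varepsilon))'$ and $|p|+|g|\le K\varepsilon$.

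Let $T(s)$ be the first positive zero of the first coordinate of $e^{tA_s}(1,0)'$. Since $\partial_s\omega_s=X(X-v)>0$ when $X>0>v$, this function is strictly decreasing on $[b,a+b]$. Choose $b<s'<s''<a+b$ and $T(s'')<T_0<T(s')$. Take $s'$ and $s''$ so close that for all $s\in[s',s'']$ the second zero comes after $T_0$. Put $n_0=\lfloor T_0/\varepsilon\rfloor$.

Consider the auxiliary recursion $\tilde z_{k+1}=(I+\varepsilon A_{\xi+\xi_k})\tilde z_k$ with $\tilde z_0=z_0$. Here $\xi\sim U(s',s'')$ and $\xi_k\sim U(-\delta,\delta)$ are independent, and $\delta$ is small. The value $\tilde X_{n_0}$ is $K$-Lipschitz in $\xi$. By (F5), it has opposite signs at $\xi=s'$ and $\xi=s''$. Thus $\mathsf P(|\tilde X_{n_0}|\le h')\ge ch'$ for $h'\le\varepsilon^2$.

The coefficient vector has density at most $(2\delta)^{-n_0}$. Hence the vectors realizing this event form a set $\mathcal S\subset[b,a+b]^{n_0}$ of Lebesgue measure at least $e^{-K/\varepsilon}h'$. Along each of them, (F3) gives $\tilde X_k\ge c\varepsilon(n_0-k)$ for $k<n_0$.

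The true coefficient is $s_k=\alpha_k(1-p_k/X_k)+\beta_k(1-g_k/X_k)$. Its conditional density on $[b,a+b]$ is at least $c$ whenever $|p_k|+|g_k|\le\delta X_k$. Along a vector of $\mathcal S$, this condition holds except in the last $K$ steps.

Take $h'=\varepsilon^2$. With probability at least $e^{-K/\varepsilon}$, the true coefficients agree with some vector of $\mathcal S$ until those last steps. In those steps both forces are $O(\varepsilon)$, so $|X_{n_0}|\le K\varepsilon^2$.

Now $|p|+|g|\le K\varepsilon^2$. Repeat the construction. This time the density bound holds at every step, and we take $h'=\min(\varepsilon^2,h/(LA'))$ with the new scale $A'$. By (F1), this proves (c). $\square$

### C. Breakthroughs

Call a particle *far* if $|z|\ge K_0|g|$, and *near* otherwise. Enlarge $K_0$ so that far particles satisfy $\nu\ge c|z|$. A near particle satisfies $|z|\asymp|g|$, and a particle is far when it crosses.

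Let $M\ge6$ be a constant, to be fixed in Section IV. A step $n$ is a *breakthrough* if
$$|g_n|\le\varepsilon^M\min_i|z^i_n| .$$
The next two lemmas limit the progress that the swarm can make without one.

**Lemma 6.** *Suppose that all members of a subswarm are near, and let $\sigma$ be the first step at which one is far. With probability at least $e^{-K/\varepsilon}$, the subswarm satisfies $\rho_n\ge e^{-1/\varepsilon^4}\rho_0$ for all $n<\sigma$.*

**Proof.** By Lemma 4, the probability that $\rho$ falls by a factor $e^{1/(2\varepsilon^4)}$ within bounded time is at most $e^{-c/\varepsilon^4}$. It therefore suffices to obtain one of two outcomes with probability $e^{-K/\varepsilon}$. Either $\sigma\le K/\varepsilon$, or there is a $k\le K/\varepsilon$ with $\rho_n\ge c\rho_k$ for $k\le n<\sigma$.

Suppose first that $X^i_0>0>X^j_0$. Require $\alpha\le\delta$ and $|\beta-b|\le\delta$ for these two particles during half a period of $e^{tA_b}$. This has probability at least $e^{-K/\varepsilon}$. Before $\sigma$, (F5) applies to $z^i-z^j$ with $R=K|g_0|$, and initially $X^i-X^j\ge2|g_0|/L$. For small $\delta$ this difference would change sign, which requires a crossing. Thus $\sigma\le K/\varepsilon$.

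Now let all positions be positive. By Lemma 3(b), there is a $k\le K/\varepsilon$ such that $D_k\le\delta^2|g_0|$ with probability at least $1/2$. Assume this event and $k<\sigma$. If $|g_k|\ge\delta|g_0|$ and $\delta$ is small, Lemma 3(c) shows that, with probability at least $1/2$, all $|Y^i|$ stay above $|g_k|/2$. This is the second outcome.

It remains to treat $|g_k|<\delta|g_0|$. Take $R$ large and $\delta\le R^{-3}$. For $j=1,2,3$, let $k_j\le k$ be the first step with $|g|<R^{-j}|g_0|$.

- At $k_1$, every position is better than $g_0$. All records have been renewed and are positive, so $s_n\le2a+2b$ from then until $\sigma$.
- By (F4), $W\ge c|g_{k_1}|$ within a further bounded time. Since $W$ increases while $v>0$, each velocity must become nonpositive by $k_2$. It stays so, because $u\le0$.
- Positions are then nonincreasing. At $k_3$ they are all better than $g_{k_2}$, so $p^i=X^i$.

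Consequently, from $k$ until $\sigma$,
$$
u^i=-\beta^i\max_j(X^i-X^j).\tag{6}
$$
We continue (6) for all later steps and put $d_n=\max_{i,j}|z_n^i-z_n^j|$. If $d_k=0$, every $\nu^i=|Y^i|$ is constant. Assume that $d=d_k>0$.

In the differential equation associated with (6) and $\beta\equiv s$, differences evolve by $e^{tA_s}$. All the $Y^j$ tend to
$$
y(s)=Y^i_k-\frac{\mu s}{\gamma}\int_0^\infty\max_j\big(X^i(t)-X^j(t)\big)\,dt,
$$
where we choose $i$ to minimize $Y_k^i$. For $s=b$ every nonzero difference oscillates, so $y(b)\le Y_k^i-cd$. As $s\to0$, the matrix $A_s$ has eigenvalues $-\lambda_s\sim-\mu s/\gamma$ and $-\gamma+O(s)$. Hence
$$X^i(t)-X^j(t)=\big(Y^i_k-Y^j_k+O(sd)\big)e^{-\lambda_st}+O(d)e^{-\gamma t/2},$$
which gives $y(s)\ge Y^i_k-Ksd$. For a small fixed $s$, therefore, $y(s)-y(b)\ge cd$. One of these two limits has modulus at least $cd/2$.

Require all $\beta^j$ to lie close to the corresponding value for a long but bounded time. This has probability at least $e^{-K/\varepsilon}$. By (F5) and (2), we reach a step $k'$ with $d_{k'}\le\delta'\min_j|Y^j_{k'}|$, where $\delta'$ is any prescribed positive constant.

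Applied to the differences under (6), inequality (5) holds with $\phi=0$. It gives $\mathsf E_{k'}\sum_{n\ge k'}\varepsilon|u^j_n|\le Kd_{k'}$. With probability at least $1/2$, no $|Y^j|$ ever loses half of its value at $k'$. This is again the second outcome. $\square$

**Lemma 7.** *Let $\tau\ge1$ be the next breakthrough. There is a stopping time $\theta\le\infty$ such that $\rho_n\ge ce^{-1/\varepsilon^4}\rho_0$ for $n<\theta$, and*
$$\pi:=\mathsf P(\theta=\infty\text{ or }\tau\le\theta+N)\ge e^{-K/\varepsilon}.$$

**Proof.** If all particles are far, take $\theta=0$. Apply Lemma 5(c) to a particle of least amplitude, with $h=\varepsilon^{M+1}|z_0|$.

Otherwise, let $J$ be the set of near particles. Let $\theta$ be the first $n\ge1$ at which one of the following occurs:

1. A member of $J$ is far.
2. An outsider has $|X_n|\le K_0L|g_{n-1}|$.
3. A member of $J$ has $\nu_n<e^{-1/\varepsilon^4}\rho_0$.

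Before $\theta$ the outsiders are far and do not change $g$. This gives the bound on $\rho_n$ and shows that $J$ moves as a subswarm. Let $E_1$ and $E_2$ be the events that $\theta<\infty$ and that 1 or 2, respectively, occurs at $\theta$. By Lemma 6,
$$\mathsf P(\theta=\infty)+\mathsf P(E_1)+\mathsf P(E_2)\ge e^{-K/\varepsilon}.$$

On $E_1$, the far member has amplitude at most $2K_0|g_{\theta-1}|\le K\min_j|z^j_\theta|$. Lemma 5(c) at $\theta$ gives $\mathsf P(E_1)\le e^{K/\varepsilon}\pi$.

For $E_2$, let $l$ be a multiple of $N$ and condition on the past, with $l<\min(\theta,\tau)$. Let $A$ be the least amplitude of an outsider. By Lemma 5(b), event 2 occurs in the next $N$ steps with probability at most $K\varepsilon^{-3}|g_l|/A$. By Lemma 5(c) with $h=\varepsilon^{M+1}|g_l|$, a breakthrough occurs in these steps with probability at least $e^{-K/\varepsilon}|g_l|/A$.

The events $\{\theta>l,\ l<\tau\le l+N\}$ are disjoint, and each implies $\tau\le\theta+N$. Summing over $l$ gives $\mathsf P(E_2)\le\mathsf P(\tau<\theta)+e^{K/\varepsilon}\pi$. Since $\mathsf P(\tau<\theta)\le\pi$, the lemma follows. $\square$

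We call the period up to $\theta+N$ a *trial*. It *succeeds* if the event defining $\pi$ occurs.

### D. Stopping the swarm

**Lemma 8.** *Fix $\eta>0$. If step $0$ is a breakthrough, then for small $\varepsilon$,*
$$\mathsf P\big(|g_n|\ge|g_0|/2\text{ for all }n\big)\ge e^{-(rC+\eta)\ell_\varepsilon}.$$

**Proof.** Rescale so that $g_0=1$. It suffices to prove the bound for small $\eta$, with $O(\eta)$ in place of $\eta$. For $X>0$ put $\zeta=-v/X$. While $\zeta$ is bounded, (1) gives
$$
\zeta_{n+1}=\zeta_n+\varepsilon(1+\zeta_n)\big(s_n-\hat s(\zeta_n)\big)+O(\varepsilon^2),\qquad X_{n+1}=\big(1-\varepsilon(\kappa\zeta_n+s_n)\big)X_n.\tag{7}
$$
Choose $0<d\le\eta$ so that $|\hat s(\zeta)-s_*|\le\eta/2$ whenever $|\zeta-\zeta_*|\le2d$.

We construct a law $\mathsf Q$ by taking each particle through four phases. Its coefficients have their original law in Phases 1 and 4, and are conditioned in Phases 2 and 3. We abandon the construction, and impose no new conditions, if any of the following happens:

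- $g$ falls below $1/2$;
- a particle in Phase 1 has $|X_n|\le L$ with $n\ge1$, which we call a *hit*;
- a particle ends Phase 1 with $X<\varepsilon^{-1}$ or $|p|>\varepsilon^{-3\eta/2}$.

*Phase 1.* The particle moves freely until $|z|\le\varepsilon^{-1-\eta}$, $X>0$, and $|\zeta-\zeta_*|\le d$. We show that, with probability $1-o(1)$, this phase ends without causing abandonment.

By Lemma 3(a) and Jensen's inequality, the conditional mean of $1/|z|$ at least doubles over a block of suitable bounded duration, provided $|z|\ge\varepsilon^{-5}$ at its start. By the same lemma, some block almost surely starts with $|z|<\varepsilon^{-5}$. The sum of $1/|z|$ over the starts of all earlier blocks thus has mean at most $K\varepsilon^5$. By Lemma 5(b), a hit in these blocks, or within bounded time after them, has probability $O(\varepsilon^2)$. By Lemma 5(a), the particle crosses within that bounded time with probability $1-o(1)$.

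Consider the next $\varepsilon^{-1}\log^2(1/\varepsilon)$ steps. By Kolmogorov's inequality, all partial sums of $\varepsilon(S_n-a-b)$ over them are at most $\varepsilon^{1/3}$ in modulus, with probability $1-o(1)$. On this event, apply (F5) and (F2) one turn at a time. The particle follows the spiral of $A_{a+b}$ and keeps $|p|\le K\varepsilon|z|$. It ends Phase 1 after $O(\log(1/\varepsilon))$ turns, with $|z|\asymp\varepsilon^{-1-\eta}$.

We must exclude hits during these turns. Restart the clock at an entrance into $\{|X|\le\delta_1|z|\}$, where $\delta_1$ is small and fixed. Here $A=|z_0|\ge c\varepsilon^{-1-\eta}$ and $|p_0|\le K\varepsilon A$. Let $\tilde z$ solve (1) with the same coefficients, but with $p\equiv p_0$ and $g\equiv0$. The true record can change only where $|X|\le K\varepsilon A$, and the particle spends $O(1)$ steps there. A hit at step $n$ therefore implies
$$|\tilde X_n|\le K(1+\varepsilon^2A).$$
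Fix all coefficients except $\beta_0$. The passage takes time $O(\delta_1)$, so its transition matrices are $I+O(\delta_1)$. Hence $\tilde X_n$ is affine in $\beta_0$, with slope of modulus $\asymp\varepsilon A$. It also moves monotonically in $n$, by at least $c\varepsilon A$ per step. Thus only $O(1)$ indices $n$ can give a hit as $\beta_0$ varies. Each has probability at most $K(1+\varepsilon^2A)/(\varepsilon A)\le K\varepsilon^\eta$. The sum over all passages is $o(1)$.

*Phase 2.* Use blocks of a duration $T_0$ so short that $\zeta$ moves by at most $d/2$ in a block. At the start of each block, set $s=s_*+\eta$ if $\zeta\le\zeta_*$, and $s=s_*-\eta$ otherwise. Condition on all partial sums of $\varepsilon(S_n-s)$ in the block being at most $\varepsilon^{1/3}$ in modulus. Exponential tilting to mean $s$, with Kolmogorov's inequality, shows that this event has probability at least $\exp(-(\mathcal I(s)+o(1))T_0/\varepsilon)$.

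End the phase after the first block that leaves $X\le\varepsilon^{-2\eta}$. Throughout the phase, $s_n=S_n+o(1)$. By (7), $|\zeta-\zeta_*|\le d$ at the end of every block, and $X$ decays at rate $\kappa\zeta_*+s_*+O(\eta)$. By (4), the product of the probabilities of the conditioning events is at least $e^{-(C+O(\eta))\ell_\varepsilon}$.

*Phase 3.* Fix a small $\delta$, and then a much smaller $s_0$, both independent of $\eta$. At each step, condition on $\alpha,\beta\in[s_0,2s_0]$. End the phase when $p>0$ and $X\le(1+\delta)g$.

Here $c\delta s_0\le s_n\le Ks_0$. Put $\zeta_1=(\zeta_*+\gamma/\kappa)/2$, so that $\hat s(\zeta)\ge c\zeta$ on $[0,\zeta_1]$. By (7), $\zeta$ remains in this interval and is at most $\delta$ after bounded time. The position stays positive and decays at a rate bounded above and below. The phase therefore has $\asymp\eta\ell_\varepsilon$ steps, and its conditioning events have probabilities with product at least $e^{-O(\eta)\ell_\varepsilon}$.

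The particle can change $g$ only at the last step, and only by $O(\varepsilon)$. It ends with $g\le p\le X\le(1+\delta)g$ and $|v|\le\delta X$.

*Phase 4.* The particle moves freely again. Between arrivals, the particles in this phase form a subswarm. Let $\Delta_j$ be the supremum of its spread plus $|g-1|$ from the $j$th arrival until the next arrival or abandonment, and put $\Delta_0=0$. By Lemma 3(c), $\Delta_j\le K(\Delta_{j-1}+\delta)$ with conditional probability at least $1-1/(4r)$. For small $\delta$, these inequalities keep every $\Delta_j$ below $1/2$.

Thus $\mathsf Q(g_n\ge1/2\text{ for all }n)\ge1/2$. Each conditioning event concerns future coefficients of one particle and is selected from the past. The density $d\mathsf Q/d\mathsf P$ is therefore at most the reciprocal of the product of their probabilities, which is at most $e^{(rC+O(\eta))\ell_\varepsilon}$. $\square$

**Proof of Theorem 2.** Lemma 3 gives the convergence and the geometric bound. In particular, $\rho_n\to|g_\infty|$.

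At every breakthrough, Lemma 8 bounds the conditional probability of $\{g_\infty\ne0\}$ below by the same positive number. By Lévy's zero–one law, $g_\infty\neq0$ almost surely on the event that there are infinitely many breakthroughs.

Next, run consecutive trials from a fixed step $l$. By Lemma 7, one of them almost surely succeeds. If there is no breakthrough after $l$, that trial has $\theta=\infty$. Then $\rho_n$ stays bounded away from zero, and $g_\infty\ne0$. Take the union over $l$. $\square$

## IV. Rate of Convergence

By Lemma 3(c), a tight swarm that starts far from the minimizer is likely to stop near its starting point. We exclude this case by one more assumption.

- **(A4)** $\min_iX^i_0<0<\max_iX^i_0$.

Put $n_\varepsilon=\lfloor\exp(\varepsilon^{-3/2})\rfloor$. By Lemma 4 and a union bound, with probability tending to one, all particles satisfy
$$
|X_n|\ge e^{-(n-l)/\varepsilon^2}w_l,\qquad |X_n|\ge e^{-n/\varepsilon^2},\qquad \nu_{l+1}\ge e^{-1/\varepsilon^2}\nu_l\qquad(0\le l<n\le n_\varepsilon).\tag{8}
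$$

**Lemma 9.** *Assume (A1)–(A3). There is a $K$ such that, for $\Gamma=e^{K/\varepsilon}$, the following holds with probability tending to one. If $l<n\le n_\varepsilon$, if $l$ is zero or a breakthrough, and if no breakthrough lies strictly between $l$ and $n$, then $|g_n|\ge e^{-\Gamma}|g_l|$.*

**Proof.** Run consecutive trials from each fixed $l\le n_\varepsilon$. With $K$ from Lemma 7, the first $\lceil e^{2K/\varepsilon}\rceil$ trials all fail with probability at most $\exp(-e^{K/\varepsilon})$. This is $o(1/n_\varepsilon)$. On (8), and up to step $n_\varepsilon$, a trial reduces $\rho$ by a factor of at most $e^{2/\varepsilon^4}$. Also $\rho_l\ge\varepsilon|g_l|$ when $l$ is zero or a breakthrough. With probability tending to one, all pairs in the statement therefore satisfy
$$
\min_i|z^i_n|\ge e^{-\Gamma_1}|g_l|,\qquad\text{where }\Gamma_1=e^{3K/\varepsilon}.\tag{9}
$$

It remains to pass from amplitudes to positions. Put $m=\lceil\Gamma_1/\varepsilon^2\rceil$, and suppose that some particle has $|X_n|<e^{-2m/\varepsilon^2}|g_l|$. By (8),
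$$
w_k\le e^{-m/\varepsilon^2}|g_l|\qquad\text{for }\max(0,n-m)\le k<n.\tag{10}
$$

If $n-m\ge l$, then $|X_k|\le K|g_l|$ for these $k$. By (1), $|v_{n-m}|\le K|g_l|/\varepsilon$. Hence
$$|v_n|\le K\big(\varepsilon^{-1}e^{-\gamma\varepsilon m}+e^{-m/\varepsilon^2}\big)|g_l|,$$
which contradicts (9).

If $n-m<l=0$, the second inequality in (8) is contradicted.

Finally, suppose that $n-m<l$ and $l$ is a breakthrough. Then (10) gives $|X_l|\le2|g_l|$, so (F3) gives $|X_{l+1}|\ge c\varepsilon^{1-M}|g_l|$. This contradicts our supposition if $n=l+1$, and contradicts (10) otherwise.

Every new value of $g$ is a position, so the lemma holds for any $\Gamma\ge2m/\varepsilon^2$. $\square$

**Lemma 10.** *Fix $\eta>0$ and $K$, and put $\Gamma=e^{K/\varepsilon}$. For small $\varepsilon$, every nonempty set $J$ of particles, and every $B>0$,*
$$
\mathsf P\big(\text{each }i\in J\text{ crosses with amplitude at most }B,\ \text{and }|g_\infty|\ge Be^{-\Gamma}\big)\le e^{-(|J|C-\eta)\ell_\varepsilon}.
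$$

**Proof.** Again it suffices to obtain $O(\eta)$ in place of $\eta$. Let $\tau_i$ be the first crossing of particle $i$ with amplitude at most $B$. Let $\tau_i'$ be the first later step with $|p^i|>\varepsilon^\eta|z^i|$.

Between these steps, (5) with $A=A_{a+b}$ gives $\mathsf E_nQ(z_{n+1})\le(1-c\varepsilon)Q(z_n)$. On the event in the lemma, all amplitudes stay at least $Be^{-\Gamma}/L$. Apart from probability $Ke^{2\Gamma-c\Gamma/\varepsilon}$, which is negligible, we may therefore assume that $\tau_i'-\tau_i\le\Gamma/\varepsilon^2$ for all $i\in J$.

Fix $i$, and let $k$ be its last crossing up to $\tau'=\tau'_i$. By (F2),
$$|z_{\tau'}|\le K\varepsilon^{1-\eta}|z_k|.$$
Say $X>0$ on $[k,\tau']$. Outside the gate, $s_n=S_n+O(\varepsilon^\eta)$ for $k\le n<\tau'$.

Let $n_1$ be the first step after $k$ with $v<X/2$. By (F4), $n_1-k\le K/\varepsilon$. Let $n_2$ be the next entrance into the gate, or $\tau'$ if that comes first. Such an entrance leads to a crossing within bounded time, so $\tau'-n_2\le K/\varepsilon$. On $[n_1,n_2]$ we have $X\asymp W\asymp|z|$.

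Put $t=t_*$ and $q=\big(\sqrt{\kappa t}+\sqrt{\psi(t)-\eta}\big)^2/\mu$, so that $q-t=C-O(\eta)$. Define
$$\Phi=t\log X-q\log W .$$
For $n_1\le n<n_2$, equations (1) and (2) and the arithmetic–geometric mean inequality give
$$
\begin{aligned}
\Phi_{n+1}-\Phi_n
&\le\varepsilon\Big(\kappa t+\mu q-\kappa t\frac{W_n}{X_n}-\mu q\frac{X_n}{W_n}-ts_n\Big)+K\varepsilon^2\\
&\le\varepsilon\big((\sqrt{\mu q}-\sqrt{\kappa t})^2-ts_n\big)+K\varepsilon^2\\
&\le\varepsilon\big(\psi(t)-tS_n\big).
\end{aligned}
$$
On the other hand, $\Phi=-(q-t)\log|z|+O(1)$ on this interval. Therefore
$$
\sum_{n=n_1}^{n_2-1}\big(\psi(t)-tS^i_n\big)\ge\Lambda,\qquad\text{for a nonrandom }\Lambda=(C-O(\eta))\ell_\varepsilon.\tag{11}
$$

Fix integers $m_i\in[0,\Gamma/\varepsilon^2]$ for $i\in J$. The process
$$Z^i_n=\exp\sum_{\tau_i+m_i\le j<n}\big(\psi(t)-tS^i_j\big)$$
is a nonnegative martingale with mean one. Stop each $Z^i$ when it reaches $e^\Lambda$. The product of the stopped processes is also a martingale, because the variables $S_n^i$ are conditionally independent given the past. The probability that all of them reach $e^\Lambda$ is thus at most $e^{-|J|\Lambda}$.

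By (11), this occurs for some choice of the $m_i$. There are only $e^{O(1/\varepsilon)}=e^{o(\ell_\varepsilon)}$ choices. $\square$

We can now determine the error and the number of iterations needed to attain it.

**Theorem 11.** *Assume (A1)–(A4), and let $n^*=\min\{n:|g_n|\le2|g_\infty|\}$. As $\varepsilon\to0$,*
$$
\frac{\log\log(1/|g_\infty|)}{\ell_\varepsilon}\to rC\qquad\text{and}\qquad\frac{\log n^*}{\ell_\varepsilon}\to rC
$$
*in probability, where $C$ is given by (3).*

**Proof.** Fix a small $\eta>0$. We work on (8), on the event of Lemma 9, and on the event
$$
|g_\infty-g_{n_\varepsilon}|\le e^{-c\varepsilon n_\varepsilon}.\tag{12}
$$
For small $c$, the last event has probability tending to one by Theorem 2.

*Lower bound on the error.* Mark the first breakthrough. Then successively mark the first breakthrough at which $|g|$ is less than half of its last marked value. By Lemma 8, each mark is the last with conditional probability at least $e^{-(rC+\eta)\ell_\varepsilon}$. With probability tending to one, there are at most $e^{(rC+2\eta)\ell_\varepsilon}$ marks.

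The marks divide $[0,n_\varepsilon]$ into intervals. By Lemma 9, $\log|g|$ falls by at most $\Gamma+1$ on each. Since $\log\Gamma=o(\ell_\varepsilon)$ and $\ell_\varepsilon=o(\log n_\varepsilon)$, inequality (12) gives
$$\log(1/|g_\infty|)\le e^{(rC+3\eta)\ell_\varepsilon}.$$

*Upper bound on the error.* Put $R=e^{(rC-2\eta)\ell_\varepsilon}$, and suppose that $|g_\infty|\ge e^{-R}$. Let $l$ be the last breakthrough up to $n_\varepsilon$, or zero if there is none. Lemma 9 and (12) give $|g_\infty|\ge e^{-\Gamma}|g_l|/2$.

Consider first $l=0$. By (A4) and the convergence to a common nonzero limit, some particle crosses. By Lemma 3(c), all amplitudes stay below $1/\varepsilon$ with probability tending to one. Apply Lemma 10 to each single particle, with $B=1/\varepsilon$ and a larger $\Gamma$. This case has probability tending to zero.

Otherwise $e^{-j-1}<|g_l|\le e^{-j}$ for one of $R+O(1)$ integers $j$. Fix $j$, and let $\sigma$ be the first breakthrough with $|g_\sigma|$ in this interval. By Theorem 2, each amplitude subsequently reaches $\varepsilon^{-M}|g_\sigma|$ or less.

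Follow the particle from the first such step for time $c'M\log(1/\varepsilon)$. If $c'$ is small, (F1) keeps its amplitude between $\varepsilon^{-1}|g_\sigma|$ and $B=\varepsilon^{-2M}e^{-j}$. By Lemma 5(a), it fails to cross with probability at most $\exp(K/\varepsilon-cc'M\ell_\varepsilon)$. These constants do not depend on $M$. We now fix $M\ge6$ so that $cc'M>rC+1$.

Apart from probability $re^{-rC\ell_\varepsilon}$, all $r$ particles thus cross with amplitude at most $B$. Moreover, $|g_\infty|\ge Be^{-2\Gamma}$. By Lemma 10, this value of $j$ contributes probability at most $2e^{-(rC-\eta)\ell_\varepsilon}$. The sum over $j$ tends to zero, which proves the first limit.

*The number of iterations.* Take $n=\lceil e^{(rC+4\eta)\ell_\varepsilon}\rceil$. Theorem 2 and the first limit give $|g_n-g_\infty|\le|g_\infty|$ with probability tending to one. Then $n^*\le n\le n_\varepsilon$. Conversely, $n^*\ge1$ with probability tending to one, and (8) gives $n^*\ge\varepsilon^2\log(1/(2|g_\infty|))$. The second limit follows. $\square$

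## V. Numerical Examples

The values below are evaluations of (3), not simulation results.

**Example 12.** The simulations in [7] use $\kappa_1=-0.271$, $\kappa_2=\chi=1$, $c_1=c_2=1.5$, and five particles. Thus $a=b=0.75$, $s_-\approx0.016$, and $s_+\approx4.53$, so (A2) holds. The maximum in (3) is attained near $t=233$, and $C\approx41.7$. Take $F(x)=x^2$ with exact records, without the artificial noise added to the records in [7]. Under (A3) and (A4), the error is
$$\exp\big(-\varepsilon^{-(5C+o(1))/\varepsilon}\big),\qquad 5C\approx209 .$$
For small $\varepsilon$, a simulation would not distinguish this from exact convergence, although exact convergence has probability zero.

**Example 13.** Let $\kappa_1=-3$, $\kappa_2=\chi=1$, and $c_1=c_2=2.5$. Then $s_-=1$, $s_+=9$, $t_*\approx2.0$, and $C\approx0.58$. With this stronger friction, a much smaller deviation of the coefficients suppresses the oscillation.

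## VI. Further Remarks

With exact records, the recursion of [7] approaches the minimizer geometrically for $\varepsilon^{-(rC+o(1))/\varepsilon}$ iterations and then stops improving. Under (A1)–(A3) and for small stepsize, its limit is almost surely not the optimum, which answers the question in [7] in this setting. This does not contradict the diffusion limit proved there, whose hypotheses describe different attractors.

Our results concern scalar particles, unimodal costs, and coefficients held fixed as $\varepsilon\to0$. They do not cover the classical parameter choices, which correspond to coefficients of order $1/\varepsilon$ in (1). In higher dimensions a particle need not pass close to the minimizer, so (F2) fails and a different analysis is required. We also leave open the overdamped range and swarms whose size grows as $\varepsilon\to0$.
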